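# Phylogenetic Likelihoods Under Weak Context Dependence: An Approximation Scheme and a Sharp Two-State Threshold at the Kesten–Stigum Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sites evolve independently, pruning evaluates the likelihood of a phylogeny in linear time. We ask when polynomial-time evaluation survives a weak dependence of substitution rates on sequence context. We give a deterministic algorithm that approximates the likelihood of every alignment to relative error $\epsilon$ in time polynomial in the sequence length, the number of taxa and $1/\epsilon$. It requires bounded contexts and branch lengths, rates bounded above and below, and dependence that is small in terms of a quantity $\chi$ computed from the tree. For the two-state symmetric model, $\chi$ is bounded on all binary trees whose branches exceed the Kesten–Stigum length $t_\star=\frac14\log 2$ by a fixed margin. We prove that this length is the exact threshold. For every rational $t<t_\star$, arbitrarily weak nearest-neighbor dependence makes the worst-case likelihood NP-hard to approximate on binary trees with all branches of length $t$.

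## 1. Introduction

Let $\mathcal T$ be a rooted tree with $m$ vertices whose leaves carry aligned sequences of length $n$. Likelihood-based phylogenetics rests on the probability $Z$ of these sequences under a Markov model of substitution. Write $P_t$ for the transition matrix on sequences, $t_u$ for the length of the branch above $u$, and $\pi$ for the root distribution. The probability $L_v(\mathbf x)$ of the data below $v$, given the sequence $\mathbf x$ at $v$, satisfies

$$
L_v=\prod_{u\text{ child of }v}P_{t_u}L_u,\qquad Z=\sum_{\mathbf x}\pi(\mathbf x)L_{\rm root}(\mathbf x).\tag{1}
$$

Under an *independent site model* (ISM) every $L_v$ is a product over sites, and (1) is Felsenstein's pruning algorithm [5]. *Dependent site models* (DSMs) let the rates at one site depend on other sites. They describe CpG effects [9, 11], protein structure [23] and somatic hypermutation [27]. Under a DSM the product form is lost, and (1) manipulates vectors of exponential length.

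Several approximations are in use on trees. They include Markov approximations along the sequence [24], variational methods [12], Markov chain Monte Carlo [9], and importance sampling and sequential Monte Carlo (SMC) [15]. To our knowledge, none has a relative error guarantee at cost polynomial in both $n$ and $m$. Mathews and Schmidler [17, 18] obtained guarantees for a single branch, at any strength of dependence. Their simplified bounds assume $r=O(\sqrt n)$ observed substitutions and a branch of length $O(r/n)$. The SMC bound of [18] is then exponential only in the size of the largest cluster of substitutions.

These samplers treat the DSM as a correction to an ISM, which raises a basic question. If the dependence is weak but fixed, can the correction be computed efficiently on a tree of unbounded size? We show that the answer depends on the branch lengths, and we locate the transition for the two-state symmetric model.

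Our first result extends pruning to weakly dependent models with bounded contexts, bounded branch lengths and rates bounded above and below. The contexts need not be contiguous, and the alignment is arbitrary. The algorithm keeps the single-site factors of $L_v$, however large, and expands only the interactions between sites. An interaction involves at least two sites. If a branch damps the influence of one site by a factor $\theta$, it therefore damps an interaction by $\theta^2$. Two subtrees meet at each vertex, so interactions stay small when $2\theta^2<1$.

Our second result shows that this condition cannot be improved for two states, unless P = NP. When $2\theta^2>1$, a suitable alignment makes the tree amplify a weak interaction between neighboring sites and move it to any pair of sites. This encodes MAX-CUT in the likelihood.

The equation $2\theta^2=1$ is the Kesten–Stigum bound [14]. It governs Glauber dynamics on trees [1] and the sequence length needed to reconstruct a phylogeny [4, 19]. For reconstruction, short branches are the easy case. For worst-case likelihood evaluation under weak dependence, they are the hard case.

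Our analysis uses cluster expansions in a Banach algebra, an idea found in Israel's work on renormalization maps [10]. Expansions for weakly coupled particle systems appear in [16], and truncation at logarithmic size is a standard route to approximation schemes [8]. Localized recursions have been studied for high-dimensional filtering [3, 21, 22], where time does not branch. The reduction borrows signal restoration from von Neumann [26] and the use of two-phase gadgets from Sly [25].

Section 2 defines the models and the algorithm, and Section 3 states the results. Section 4 analyzes the algorithm, Section 5 proves hardness, and Section 6 discusses what remains open. Appendix A proves a cumulant bound.

## 2. Background and Notation

### 2.1 Models of Molecular Evolution

Let $\mathbf x\in\mathscr A^n$ for a finite alphabet $\mathscr A$. Following [18], site $i$ has a *context* $\mathcal C_i\subset[n]$ containing $i$, and changes to $b\ne x_i$ at rate

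$$
\gamma_i(b;x_i)\,\phi_i(b;\mathbf x_{\mathcal C_i}).
$$

The *strength* of the dependence is $\delta=\max|\phi_i-1|$, the maximum being over all sites and arguments. Setting $\phi\equiv1$ gives the underlying ISM, whose transition matrix at site $i$ is $M_i(t)$.

The *site graph* joins $i$ to $i+1$ and to the other members of $\mathcal C_i$. Connectedness of a set of sites refers to this graph. For $C\subset[n]$, let $P_t^C$ be the transition matrix on $\mathscr A^C$ obtained by replacing $\phi_i$ with $1$ unless $\mathcal C_i\subset C$.

**Example 1: CpG models.** Here $\phi_i$ is a fixed constant raised to the number of CG dinucleotides containing site $i$.

**Example 2: The run model.** Let $\mathscr A=\{\pm1\}$. In the *two-state symmetric model* each site flips at rate $1$, so that $M(x,y)=(1+\theta xy)/2$ with $\theta=e^{-2t}$. In the *run model* of strength $\delta$, site $i$ flips at rate

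$$
1-\delta I_i(\mathbf x),\qquad I_i(\mathbf x)=\mathbf 1\{x_{i-1}=x_i=x_{i+1}\},\qquad I_1=I_n=0.
$$

Thus a site inside a run mutates slightly more slowly.

### 2.2 Trees and Contraction Coefficients

Trees have at least one branch, and every vertex has at most two children. The datum at a leaf and site is a nonempty subset of $\mathscr A$, which allows ambiguity codes. So $L_v$ is a product of indicators at a leaf. Unless stated otherwise, $\pi=\prod_i\pi_i$ is a product distribution. This includes a known root sequence.

For a stochastic matrix $K$, let $\operatorname{dob}(K)$ be the largest total variation distance between two rows. For a positive stochastic matrix $M$ and a nonzero vector $h\ge0$, put $M^h(x,y)=M(x,y)h(y)/(Mh)(x)$. Define

$$
\tau_u=\max_i\sup_h\operatorname{dob}\big(M_i(t_u)^h\big),\qquad
\chi_v=1+\sum_{u\text{ child of }v}\tau_u^2\chi_u,\qquad \chi=\max_v\chi_v.\tag{2}
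$$

Suppose all $\tau_u\le\tau$. If $2\tau^2<1$, then $\chi\le(1-2\tau^2)^{-1}$ on every tree. On a ladder (caterpillar) tree, $\chi\le2/(1-\tau^2)$ for any $\tau<1$.

In the two-state symmetric model, $h(y)=1+\beta y$ gives

$$
\operatorname{dob}(M^h)=\theta\,\frac{1-\beta^2}{1-\theta^2\beta^2},\tag{3}
$$

so $\tau_u=e^{-2t_u}$.

### 2.3 A Pruning Algorithm for DSMs

Every function on $\mathscr A^n$ has a unique decomposition $F=\sum_{A\subset[n]}F_A$, where $F_A$ depends only on $\mathbf x_A$ and has uniform average zero in each of those coordinates. For each nonempty $A$, fix a smallest connected superset $\hat A$. The algorithm stores approximations

$$
\hat L_v(\mathbf x)=\prod_ih_{v,i}(x_i)\;e^{J_v(\mathbf x)},\qquad J_v=\sum_{|A|\ge2}J_{v,A}.
$$

**Algorithm 1 (pruning with window size $R$).** At each leaf set $\hat L_v=L_v$, with $J_v=0$. Then process the internal vertices $v$ from the leaves upward.

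1. For each child $u$, write $M_i=M_i(t_u)$. For each subset $C$ of a connected set of at most $R$ sites, compute
$$
G_C(\mathbf x_C)=\log\frac{\sum_{\mathbf y_C}P^C_{t_u}(\mathbf x_C,\mathbf y_C)\prod_{i\in C}h_{u,i}(y_i)\exp\sum_{A:\hat A\subset C}J_{u,A}(\mathbf y_A)}{\prod_{i\in C}(M_ih_{u,i})(x_i)}.
$$
2. Combine these by inclusion–exclusion:
$$
\hat G_u=\sum_{D\text{ connected},\,|D|\le R}\ \sum_{C\subset D}(-1)^{|D\setminus C|}G_C.
$$
3. Set $\hat L_v=\prod_u\big[e^{\hat G_u}\prod_iM_ih_{u,i}\big]$. Absorb the constant and single-site components of the $\hat G_u$ into the $h_{v,i}$.

Finally, apply the same steps to an artificial branch above the root, on which the sites are independent and $M_i(x,y)=\pi_i(y)$. The result is a constant $\hat Z$.

## 3. Main Results

Numerical inputs are rational. The following constants are fixed as $n$ and $m$ grow.

**Assumption 1.** The alphabet is fixed. Each context has at most $k+1$ sites, and each site belongs to at most $k+1$ contexts. The rates $\gamma_i$ lie in $[\gamma_{\min},\gamma_{\max}]$ with $\gamma_{\min}>0$, and the branch lengths lie in $(0,t_{\max}]$.

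**Theorem 1.** *There is $c>0$, depending only on the constants in Assumption 1, such that the following holds whenever*

$$
\delta\le c\,\chi^{-3(k+2)}.
$$

*For every alignment and every $\epsilon\in(0,1)$, Algorithm 1 with $R=\lceil\log(4mn/\epsilon)\rceil$ returns $\hat Z$ with $|\hat Z-Z|\le\epsilon Z$. It runs deterministically in time polynomial in the input size and $1/\epsilon$. The same guarantee is attainable when $\pi$ is the stationary distribution of the DSM.*

The tolerated dependence involves the tree only through $\chi$. In particular, it does not shrink with the number of taxa on ladder trees whose branch lengths are bounded below. There is no condition on the number or arrangement of the observed substitutions.

**Corollary 1.** *Under the conditions of Theorem 1, the joint posterior of all ancestral sequences can be sampled to total variation error $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*

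The next theorem is the converse. Let $t_\star=\frac14\log2\approx0.173$.

**Theorem 2.** *For every rational $t\in(0,t_\star)$ there is $\delta_1>0$ with the following property. For each fixed $\delta\in(0,\delta_1]$ there is $c>0$ such that approximating $Z$ under the run model of strength $\delta$ to within a factor $\exp((mn)^c)$ is NP-hard under Turing reductions. This holds for binary trees with all branches of length $t$, fully observed leaves and a uniform root.*

Since $2e^{-4t}<1$ exactly when $t>t_\star$, the two theorems classify every rational branch length.

**Corollary 2.** *Fix a rational $t>0$. Consider nearest-neighbor DSMs over the two-state symmetric model, on binary trees with all branches of length $t$ and a uniform root. Assume* P ≠ NP. *Every sufficiently weak DSM of this kind admits a deterministic fully polynomial approximation scheme for $Z$ if and only if $t>t_\star$.*

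The tractable range extends beyond the range of spatial mixing on the tree. On a complete binary tree with every cherry discordant at a site, the ISM posterior at that site is the zero-field Ising model on the internal vertices. That model is in its non-uniqueness regime for all $t<2t_\star$.

**Remark (DNA).** For the Jukes–Cantor model, with $t$ in expected substitutions per site, let $\theta=e^{-4t/3}$. Cross ratios of $M^h$ are at most $\varkappa^2$, where $\varkappa=(1+3\theta)/(1-\theta)$. Hence $\tau\le(\varkappa-1)/(\varkappa+1)=2\theta/(1+\theta)$, and $\chi$ is bounded when all branches have length at least $0.453$. Conversely, multiply the rates by $1-\delta$ inside runs of purines or of pyrimidines. The purine–pyrimidine process is then the run model at speed $2/3$. Theorem 2 gives hardness for purine–pyrimidine coded data at every rational $t<\frac38\log2\approx0.260$.

## 4. Error Bounds for the Pruning Algorithm

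### 4.1 Background and Notation

For $f:\mathscr A\to\mathbb R$ with uniform average zero, let $|f|=\frac12(\max f-\min f)$. For $A\neq\emptyset$, let $|F_A|$ be the infimum of $\sum_j\prod_{i\in A}|f_{ij}|$ over representations $F_A=\sum_j\prod_{i\in A}f_{ij}(x_i)$ by such functions. For two states, this is the absolute value of the coefficient of $x^A:=\prod_{i\in A}x_i$. Given weights $w_i\ge5$, put

$$
|F|_w=\sum_Aw^A|F_A|,\qquad w^A=\prod_{i\in A}w_i.
$$

This is the projective tensor product of the single-site norms. Consequently, the following facts need only be checked at one site:

$$
\|F\|_\infty\le|F|_w,\qquad |FG|_w\le|F|_w|G|_w,\qquad
|Kf|_{w'}\le|f|_{\tilde w}\ \text{ if }\ w'\operatorname{dob}(K)+2\le\tilde w.\tag{4}
$$

For $f,g$ of average zero we have $\|f\|_\infty\le2|f|$, and hence $|fg|_w\le4(1+w)|f||g|\le w^2|f||g|$. Also, $Kf$ has average at most $2|f|$ in absolute value and half-oscillation at most $\operatorname{dob}(K)|f|$. This proves (4).

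A *length* is a nonnegative nondecreasing set function $\ell$ with two properties: $\ell(A\cup A')\le\ell(A)+\ell(A')$ whenever $A\cap A'\ne\emptyset$, and $\ell(D)\le|D|$ for connected $D$. We measure functions $F$, and families $\Phi=(\Phi_D(\mathbf x_D,\mathbf y_D))$ indexed by connected sets, by

$$
\|F\|_{w,\ell}=\max_i\sum_{A\ni i}w^Ae^{\ell(A)}|F_A|,\qquad
\|\Phi\|_B=\max_i\sum_{D\ni i}B^{|D|}\|\Phi_D\|_\infty.
$$

**Proof overview.** Lemma 1 writes a DSM branch as an ISM branch times a weak interaction. Lemma 2 describes how interactions pass through a branch. We then choose weights that vary over the tree and make the recursion contract.

### 4.2 Bounds for a Single Branch

Both lemmas use the cumulant bound in Appendix A. Let $\mathbb E_{\mathbf x,\mathbf y}$ denote expectation for ISM paths conditioned on their endpoints, and put

$$
\xi_i^{(1)}=\sum_{\text{jumps at }i}(\phi_i-1)-\int_0^t\sum_b\gamma_i(\phi_i-1)\,ds,\qquad
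\Phi_D^{(1)}=\sum_{i:\,\mathcal C_i=D}\mathbb E_{\mathbf x,\mathbf y}\,\xi_i^{(1)}.
$$

**Lemma 1.** *There is $c'$, depending only on Assumption 1, with the following property. If $B\ge1$, $c'B^{k+1}\delta\le1$ and $t\le t_{\max}$, then there is a family $\Phi$ such that for every $C\subset[n]$*

$$
P_t^C(\mathbf x_C,\mathbf y_C)=\prod_{i\in C}M_i(x_i,y_i)\,\exp\sum_{D\subset C}\Phi_D.
$$

*Moreover $\|\Phi\|_B\le c'B^{k+1}\delta$ and $\|\Phi-\Phi^{(1)}\|_B\le(c'B^{k+1}\delta)^2$.*

*Proof.* The density of the DSM path law on $C$ with respect to the ISM path law is $\prod_{i:\mathcal C_i\subset C}(1+\xi_i)$, where

$$
1+\xi_i=\prod_{\text{jumps at }i}\phi_i\cdot\exp\Big(-\int_0^t\sum_b\gamma_i(\phi_i-1)\,ds\Big).
$$

Let $N_i$ count the jumps at $i$, and let $\bar\gamma=|\mathscr A|\gamma_{\max}$. Comparison with the power series of $e^{\delta(N_i+\bar\gamma t)}$ gives

$$
|\xi_i|\le\delta e^{N_i+\bar\gamma t},\qquad|\xi_i-\xi_i^{(1)}|\le\delta^2e^{N_i+\bar\gamma t}.
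$$

The conditioned paths are independent across sites. With $d=\mathbf 1\{x_i\ne y_i\}$,

$$
\mathbb E_{\mathbf x,\mathbf y}e^{N_i}\le\frac{\sum_{j\ge d}(e\bar\gamma t)^j/j!}{(\gamma_{\min}t)^de^{-\bar\gamma t}}=O(1)
$$

uniformly in $t\le t_{\max}$.

Apply Lemma A with the supremum norm and supports $\mathcal C_i$. Take $\mu(i_1,\dots,i_r)=\mathbb E_{\mathbf x,\mathbf y}\prod_j\xi_{i_j}$ for distinct indices, and $\mu=0$ otherwise. The bounds $z_i$ are then $O(\delta)$, and the moment series sums to $P^C_t/\prod_iM_i$. Let $\Phi_D$ collect the terms of the cumulant series whose supports have union $D$. Since $B^{|D|}\le B^{(k+1)r}$, Lemma A with $\zeta=1$ bounds the contribution of order $r$ to $\|\Phi\|_B$ by $(O(B^{k+1}\delta))^r$. Both estimates follow. ∎

For a product kernel $K=\bigotimes_iK_i$ and a function $J$ with $J_\emptyset=0$, define

$$
\Psi(J,\Phi)(\mathbf x)=\log\sum_{\mathbf y}K(\mathbf x,\mathbf y)\exp\Big(J(\mathbf y)+\sum_D\Phi_D(\mathbf x_D,\mathbf y_D)\Big).
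$$

Call $J_A$ and $\Phi_D$ the *terms*, with supports $A$ and $D$. A *cluster* $\boldsymbol\alpha$ is a finite sequence of terms whose supports have a connected intersection graph. Write $\ell(\boldsymbol\alpha)$ for the sum of the lengths of the supports, and $i\in\boldsymbol\alpha$ if some support contains $i$.

**Lemma 2.** *Let $w>\tilde w\ge5$ and $\zeta=\log(w/\tilde w)$. Let $w_i'\ge5$ satisfy $w_i'\operatorname{dob}(K_i)+2\le\tilde w$, and let $B\ge4e|\mathscr A|^2w\max_iw_i'$. The following hold on the ball $\|J\|_{w,\ell}+\|\Phi\|_B\le s$, for any $s\le\zeta/16$.*

*(a) $\Psi=\sum_{\boldsymbol\alpha}\psi_{\boldsymbol\alpha}$, where $\psi_{\boldsymbol\alpha}$ involves only the terms and sites of $\boldsymbol\alpha$. For every $i$ and $r$,*

$$
\sum_{\boldsymbol\alpha\ni i,\ \boldsymbol\alpha\text{ has }r\text{ terms}}e^{\ell(\boldsymbol\alpha)}|\psi_{\boldsymbol\alpha}|_{w'}\le s(8s/\zeta)^{r-1}.\tag{5}
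$$

*The linear part ($r=1$) is the conditional mean of $J+\sum_D\Phi_D$ under $K$.*

*(b) If $J$ has no single-site components, the left side of (5) for $r=1$ is at most $(\tilde w/w)^2\|J\|_{w,\ell}+\|\Phi\|_B$.*

*(c) As a map into $\|\cdot\|_{w',\ell}$, the nonlinear part of $\Psi$ is $48s/\zeta$-Lipschitz, and $\Psi$ is $4$-Lipschitz.*

*Proof.* Give functions of $(\mathbf x,\mathbf y)$ the algebra norm with weights $w'$ on $\mathbf x$ and $\tilde w$ on $\mathbf y$. Conditional expectation under $K$ sends $f(\mathbf x)g(\mathbf y)$ to $f\cdot Kg$, so by (4) it has norm at most one. The conditional mixed moments of the terms therefore satisfy Lemma A, with $z_\alpha$ the norm of the term.

For $J_A$ we have $z_\alpha e^{\zeta|A|}=w^{|A|}|J_A|$. Expanding $\Phi_D$ in products of indicators gives $z_\alpha e^{\zeta|D|+\ell(D)}\le B^{|D|}\|\Phi_D\|_\infty$. Lemma A now gives (a), with $\psi_{\boldsymbol\alpha}=\kappa(\boldsymbol\alpha)/r!$. Part (b) holds because $\tilde w^{|A|}\le(\tilde w/w)^2w^{|A|}$ for $|A|\ge2$.

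By subadditivity, every component of $\psi_{\boldsymbol\alpha}$ has length at most $\ell(\boldsymbol\alpha)$. Hence (5) bounds the $\|\cdot\|_{w',\ell}$ norm of any subsum of order $r$. The multilinear form of Lemma A likewise shows that the part of order $r$ comes from an $r$-linear map of norm at most $(8/\zeta)^{r-1}$. Since $\sum_{r\ge2}rx^{r-1}\le6x$ for $0\le x\le1/2$, part (c) follows. ∎

### 4.3 Proof of Theorem 1

Use the length $\ell(A)=|\hat A|$, and give vertex $v$ the constant weight

$$
w_v=60\chi^{3/2}\chi_v^{-1/2}\ge60\chi.
$$

For a child $u$ of $v$, put $\tilde w_u=\tau_uw_v+5$. Then $\tilde w_u/w_u\le\tau_u\sqrt{\chi_u/\chi_v}+1/(12\chi)$. By (2), $\sum_u\tau_u^2\chi_u/\chi_v\le1-1/\chi$. There are at most two children, so

$$
\sum_u(\tilde w_u/w_u)^2\le1-\frac1\chi+\frac6{12\chi}=1-\frac1{2\chi}.\tag{6}
$$

On the branch above $u$, apply Lemma 2 with $K_i=M_i^{h_{u,i}}$ and $(w,\tilde w,w')=(w_u,\tilde w_u,w_v)$. By (6), $\zeta\ge1/(4\chi)$. Set

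$$
\rho=2^{-12}\chi^{-2},\qquad B=4e|\mathscr A|^2\,60^2\chi^3.
$$

If $c$ is small enough, Lemma 1 gives $\|\Phi\|_B\le\rho/(16\chi)$.

*The interactions stay small.* We claim that $\|J_v\|_{w_v,\ell}\le\rho$ at every vertex. This holds at the leaves. Suppose it holds at the children of $v$, and take $s=2\rho\le\zeta/16$.

By Lemma 1, $G_C$ equals $\Psi$ evaluated on the terms $J_{u,A}$ with $\hat A\subset C$ and $\Phi_D$ with $D\subset C$. Call the union of the sets $\hat A$ and $D$ in a cluster its *hull*. Hulls are connected. By Möbius inversion, $\hat G_u$ is exactly the sum of $\psi_{\boldsymbol\alpha}$ over the clusters whose hull has at most $R$ sites.

For each child, the orders $r\ge2$ contribute at most $16s^2/\zeta\le\rho/(16\chi)$ to the norm. Removing single-site components cannot increase the norm. Lemma 2(b) and (6) therefore give

$$
\|J_v\|_{w_v,\ell}\le\Big(1-\frac1{2\chi}\Big)\rho+4\cdot\frac{\rho}{16\chi}=\Big(1-\frac1{4\chi}\Big)\rho.\tag{7}
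$$

This proves the claim. On the artificial branch, Lemma 2 applies with $\tilde w=w'=5$ and $\Phi=0$.

*Error.* Every omitted cluster has $\ell(\boldsymbol\alpha)>R$. By (5), one step computes $\log P_{t_u}\hat L_u$ with uniform error at most $ne^{-R}$. A positive matrix does not increase a uniform error in the logarithm, and such errors add under products. Thus

$$
|\log\hat Z-\log Z|\le mne^{-R}\le\epsilon/4.
$$

*Running time.* The site graph has degree at most $2k+2$. It has $ne^{O(R)}$ connected sets of at most $R$ sites, and they can be listed in polynomial time. Every stored $A$ lies in one of them, so $\hat A$ is found by search. Each $G_C$ involves matrices and sums of size $e^{O(R)}$.

The entries of $P_t^C$ and the nonzero values of the $h_{v,i}$ have logarithms of polynomial size, and the sums defining $G_C$ have nonnegative terms. Hence $G_C$ can be computed to polynomially many bits in polynomial time. The rounding errors then fit within the slack in (7) and add at most $\epsilon/4$ to the error in $\log Z$.

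*Stationary root.* Couple two copies of the DSM, using common moves at agreeing sites as often as possible. A disagreement disappears at rate at least $2\gamma_{\min}(1-\delta)$ and creates others at rate $O(\delta)$. For small $c$, the distance from stationarity at time $T$ is thus at most $ne^{-\gamma_{\min}T}$. By Lemma 1 at $t=t_{\max}$, all stationary probabilities are at least $e^{-O(n)}$.

Attach above the root a path of $O(n+\log(1/\epsilon))$ branches of length $t_{\max}$, started from a fixed sequence. This reproduces the stationary law pointwise to relative error $\epsilon$. Since $\tau$ is bounded away from $1$ on these branches, $\chi$ grows by at most a constant. Adjusting $c$ and $\epsilon$ completes the proof. ∎

*Proof of Corollary 1.* Sample from the root downward. Draw the root proportionally to $\pi\hat L_{\rm root}$, and a child $u$ of a vertex carrying $\mathbf x$ proportionally to $P_{t_u}(\mathbf x,\cdot)\hat L_u$. Make each draw one site at a time. The required conditional probabilities are ratios of values of one step of Algorithm 1, with some $h_{u,i}$ multiplied by indicators. The one-step bound holds for all nonzero $h_{u,i}$. So the output law is pointwise within a factor $\exp(O(m^2n^2e^{-R}))$ of the posterior, and $R=O(\log(mn/\epsilon))$ suffices. ∎

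## 5. Hardness on Short Branches

### 5.1 Background and Notation

Fix a rational $t<t_\star$ and consider the run model with $n\ge3$. Put

$$
\theta=e^{-2t},\quad\Lambda=2\theta^2\in(1,2),\quad w=\frac{10}{1-\theta},\quad\tilde w=\theta w+5=w-5,\quad r_0=\tfrac1{16}\log(w/\tilde w).
$$

Write $\|\cdot\|_\ell$ for $\|\cdot\|_{w,\ell}$. Constants depend only on $t$ unless stated otherwise. In particular, they do not depend on $n$, $\ell$ or $\delta$.

A *gadget* is a binary tree with branches of length $t$ and observed leaves. It is *even* if its root function satisfies $L(\mathbf x)=L(-\mathbf x)$. Then $L\propto e^J$, and the *potential* $J$ has only components of even size. Additive constants in potentials are ignored.

To *join* two gadgets is to make their roots the children of a new root. We use two operations that produce even gadgets from even gadgets.

- The *amplifier* $\mathsf A$ joins a gadget to a copy of itself.
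- The *filter* $\mathsf F_{S,d}$, for $S\subset[n]$, uses the cherry with leaves $\mathbf 1$ and $\mathbf y$, where $y_i=-1$ exactly for $i\in S$. Join the gadget to this cherry $d-1$ times in succession. Then join the result to a copy of itself with all data negated.

The filter's output is even because the model is invariant under global negation. The *ideal* version of an operation uses $\delta=0$ on the new branches. When the symbols above are applied to potentials, they denote the ideal maps.

**Proof overview.** The amplifier multiplies weak pair interactions by about $\Lambda$, and the filter suppresses everything except pairs inside $S$. Together they drive chosen pair coefficients to fixed values $\pm a_*$ while removing errors. This restoration lets us double the distance spanned by an interaction at a constant factor in size. We can then impose couplings on any well-separated matching, and a bounded number of further branches encodes MAX-CUT.

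Consider an even gadget assembled from leaves and even *input* gadgets by $p$ joins. At each input root and each new vertex write $L\propto\prod_ih_i\cdot e^J$, where $\prod_ih_i$ is the function obtained with $\delta=0$ and constant inputs. These intermediate functions $J$ may have single-site components.

**Lemma 3.** *Suppose the input potentials are within $\eta$ of given even functions. Suppose also that, in the ideal computation started from those functions, every $J$ has $\|J\|_\ell\le r_0/2$. There is $C_p$, depending only on $p$ and $t$, such that the actual and ideal outputs are within $C_p(\delta+\eta)$ whenever $C_p(\delta+\eta)\le1$.*

*Proof.* A branch acts by $J\mapsto\Psi(J,\Phi)$ in the actual computation and by $J\mapsto\Psi(J,0)$ in the ideal one. The kernel $\bigotimes_iM^{h_i}$ is the same in both, and $\operatorname{dob}(M^{h_i})\le\theta$. Lemma 1 gives $\|\Phi\|_B=O(\delta)$, and Lemma 2(c) applies with $w'=w$. At a join the functions add. Induct on the joins, taking $C_p$ large enough that all arguments remain in the ball of radius $r_0$. ∎

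### 5.2 Restoring Pair Interactions

The ideal filter is

$$
\mathsf F_{S,d}J(\mathbf x)=\log(Ke^J)(\mathbf x)+\log(Ke^J)(-\mathbf x),\qquad K_i=M^{h_i^{(d-1)}}\cdots M^{h_i^{(1)}}M,
$$

where $h^{(j)}$ is the single-site factor after $j$ joins. The remaining single-site factors drop out because $h(x)h(-x)$ is constant.

For $i\in S$ the $h_i^{(j)}$ are constant, so $K_i$ maps the function $y_i$ to $\lambda x_i$, where $\lambda=\theta^d$. For $i\notin S$ we have $h_i^{(j)}\propto1+\beta_jy$ with $0<\beta_1\le\beta_j<1$. By (3), $K_i$ then maps $y_i$ to $\omega+\lambda'x_i$, where $0<\lambda'\le\lambda$ and $\lambda'/\lambda\to0$ as $d\to\infty$. Since $My_i=\theta x_i$, we also have $|\omega|\le\theta$.

Put $\varepsilon_d=\max(\lambda'/\lambda,2\lambda^2)$, and let $\Pi_S$ retain only the components on pairs inside $S$.

**Lemma 4.** *The following hold for even functions and every length $\ell$.*

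*(a) If $\|J\|_\ell,\|J'\|_\ell\le r_0$ and $\Delta=\mathsf F_{S,d}J-\mathsf F_{S,d}J'$, then*

$$
\|\Delta\|_\ell\le16\lambda^2\|J-J'\|_\ell,\qquad\|\Delta-\Pi_S\Delta\|_\ell\le16\lambda^2\varepsilon_d\|J-J'\|_\ell.
$$

*(b) There is $r_1\in(0,r_0/4]$ such that, for all $j\le q$, the map $\mathsf A^j$ is $2\Lambda^j$-Lipschitz on the ball of radius $r_1\Lambda^{-q}$.*

*Proof.* (a) Apply Lemma 2(c) with $\Phi=0$, taking $w_i'=\theta w/\lambda$ on $S$ and $w_i'=\theta w/\lambda'$ elsewhere. This gives $\|\Delta\|_{w',\ell}\le8\|J-J'\|_\ell$. Since $\theta^{-2}<2$, the ratio $w^A/(w')^A$ is at most $2\lambda^2$ for every nonempty $A$ of even size. It is at most $2\lambda^2\varepsilon_d$ unless $A$ is a pair inside $S$.

(b) The linear part of $\mathsf A$ multiplies $x^A$ by $2\theta^{|A|}\le\Lambda$. By Lemma 2(c), $\mathsf A$ is $\Lambda(1+6s/r_0)$-Lipschitz on the ball of radius $s\le r_0$. Also $\mathsf A0=0$. Inductively, the $j$th iterate has norm at most $2r_1\Lambda^{j-q}$, and the product of the correction factors is at most $\exp\big(12r_1/(r_0(\Lambda-1))\big)$. Choose $r_1$ to make this at most $2$. ∎

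Define the *restorer* $\mathsf R_S=\mathsf A^q\mathsf F_{S,d}$. For $0<s<1$ let $g_s(a)=\operatorname{artanh}(s\tanh a)$. This function is odd, increasing, bounded, and strictly concave on $[0,\infty)$.

If $\mathcal M$ is a matching on sites of $S$, its pairs evolve independently in the ideal computation. Therefore

$$
\mathsf R_S\sum_{p\in\mathcal M}a_px^p=\sum_{p\in\mathcal M}f(a_p)x^p,\qquad f=(2g_{\theta^2})^{\circ q}\circ(2g_{\lambda^2}).
$$

The slope $\Gamma=f'(0)=2\lambda^2\Lambda^q$ satisfies

$$
\log\Gamma=(q+1)\log2-4t(d+q).
$$

The number $\log2/(4t)$ is irrational and exceeds $1$. So there are choices of $(d,q)$ with $d\to\infty$ and $\Gamma\downarrow1$.

When $\Gamma>1$, $f$ has a unique positive fixed point $a_*$. From $g_{ss'}=g_s\circ g_{s'}$ and $g_s(a)\le sa$ we get $f(a)\le\Gamma g_{\theta^2}(a)/\theta^2$ for $a\ge0$. The ratio $g_{\theta^2}(a)/(\theta^2a)$ decreases strictly from $1$, so $a_*\to0$ as $\Gamma\downarrow1$. Fix the parameters of the restorer so that

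$$
1<\Gamma<2,\qquad\varepsilon_d\le e^{-6},\qquad3w^2a_*\le r_1/48.\tag{8}
$$

The restorer also amplifies unwanted pairs inside $S$. We control these through the length function. For a matching $\mathcal M$, add its pairs as extra edges to the path on $[n]$. Let $\ell_{\mathcal M}(A)$ be the least number of *path* edges in a connected subgraph containing $A$. For $R\ge0$, the function $\min(\ell_{\mathcal M},R)$ is a length, and we denote its norm by $\|\cdot\|_{\mathcal M,R}$. This norm is nondecreasing in $R$, nonincreasing in $\mathcal M$, and independent of $\mathcal M$ at $R=0$.

Call $\mathcal M$ *$R$-separated* if sites in different pairs are at distance at least $R$. A sequence of nonnegative ranges $R_0,\dots,R_s$ is *allowed* in either of two cases:

- (i) $\mathcal M$ is a single pair and $R_{j+1}\le R_j+1$;
- (ii) $\mathcal M$ is $R_0$-separated and $R_{j+1}=R_j-5$.

**Lemma 5.** *There are $c_0,C_0>0$ with the following property. For $0<a_0\le a_*/2$ and $0<\delta\le c_0^2a_0$ there is an integer $s_0=s_0(a_0,\delta)$ as follows. Suppose an even gadget has potential $\sum_{p\in\mathcal M}a_px^p+E$, where $E$ has no component on a pair of $\mathcal M$, and*

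$$
a_0\le|a_p|\le2a_*,\qquad\|E\|_{\mathcal M,R_0}\le c_0a_0.
$$

*Let $S$ be the set of matched sites. For any $s\ge s_0$ and any allowed $R_0,\dots,R_s$, the actual potential $J$ after $s$ applications of $\mathsf R_S$ satisfies*

$$
\Big\|J-a_*\sum_{p\in\mathcal M}\operatorname{sgn}(a_p)x^p\Big\|_{\mathcal M,R_s}\le C_0\delta.\tag{9}
$$

*Proof.* Consider one step from range $R$ to range $R'$, starting from $J=J^\circ+E$ with $J^\circ=\sum_pa_px^p$. We omit $\mathcal M$ from the norms. Suppose $|a_p|\le2a_*$ and $\|E\|_R\le a_*$.

By (8), $J$ and $J^\circ$ have norm at most $r_1/16$ at both ranges. Since $\lambda^2\Lambda^q<1$, their filtered versions lie in the ball of Lemma 4(b). The intermediate functions have norm at most $r_1/2$ in the filter, by Lemma 2(c), and at most $2r_1$ in the amplifiers. Lemma 3 therefore applies.

Lemma 4 shows that $\mathsf R_SJ$ is within $32\|E\|_R$ of $\sum_pf(a_p)x^p$ at range $R$. As $w^2>32$, each matched coefficient is within $\|E\|_R$ of $f(a_p)$.

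Next let $E_1$ be the part of $\mathsf F_{S,d}J$ off the matching. It is also the part of $\mathsf F_{S,d}J-\mathsf F_{S,d}J^\circ$ off the matching. In case (i), Lemma 4(a) gives $\|E_1\|_{R'}\le16\lambda^2e\,\varepsilon_d\|E\|_R$. In case (ii), every unmatched pair inside $S$ has $\ell_{\mathcal M}\ge R$, so its weight falls by the factor $e^{-5}$. In both cases

$$
\|E_1\|_{R'}\le16\lambda^2(e^{-5}+e^{-6})\|E\|_R.
$$

The ideal amplifier preserves functions supported on the matching. So the part of $\mathsf R_SJ$ off the matching has norm at most $2\Lambda^q\|E_1\|_{R'}\le\frac12\|E\|_R$.

Let $e_j$ be the actual norm off the matching after $j$ steps, at range $R_j$. Adding the error from Lemma 3 gives, for a constant $C$,

$$
e_{j+1}\le e_j/2+C\delta,\qquad|a_{p,j+1}-f(a_{p,j})|\le e_j+C\delta.\tag{10}
$$

By concavity, there is $c_1\in(0,1)$ such that $f(a)-a\ge c_1\min(a,a_*-a)$ on $[0,a_*]$ and $a-f(a)\ge c_1(a-a_*)$ on $[a_*,\infty)$. Take $c_0=\min(1/(2C),c_1/4)$. Then $e_j\le c_0a_0$ throughout, and the perturbation $e_j+C\delta$ is at most $c_1a_0/2$.

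By symmetry assume $a_p>0$. Since $f$ is increasing, the intervals $[a_0,2a_*]$ and $[a_*/2,2a_*]$ are invariant, so the bounds assumed above persist. Below $a_*/2$ the coefficient increases by at least $c_1a_0/2$ per step. From then on,

$$
|a_{p,j+1}-a_*|\le(1-c_1)|a_{p,j}-a_*|+e_j+C\delta.
$$

Together with $e_j\le2^{-j}+2C\delta$, this proves (9), uniformly in $n$ and $\mathcal M$. ∎

We say that an even gadget *realizes* the matching $\mathcal M$ with signs $(\sigma_p)$ *at range $R$* if

$$
\Big\|J-a_*\sum_p\sigma_px^p\Big\|_{\mathcal M,R}\le C_0\delta.
$$

When no range is mentioned, it is $0$.

### 5.3 Long-Range Interactions

In this subsection $\delta>0$ is sufficiently small in terms of $t$. Gadget sizes may depend on $\delta$.

**Lemma 6.** *Every pair at distance $1$ or $2$ is realized, with negative sign, by a gadget of bounded size.*

*Proof.* Start with the cherry with leaves $\mathbf 1$ and $-\mathbf 1$. Its potential is twice the even part of $\log P_t(\mathbf x,\mathbf 1)$. We compute the first-order term given by Lemma 1.

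At time $s\in(0,t)$ put $\beta=e^{-2(t-s)}$ and $\vartheta=e^{-2s}$. An ISM site conditioned to end at $+1$ flips from $z$ at rate $1+\psi(z)$, where $\psi(z)=-2\beta z/(1+\beta z)$. Hence

$$
\mathbb E_{\mathbf x,\mathbf 1}\xi_i^{(1)}=-\delta\int_0^t\mathbb E_{\mathbf x,\mathbf 1}\big[I_i(\mathbf X_s)\psi(X_{s,i})\big]\,ds.
$$

A site started at $x$ has law $\frac12(1+\vartheta xz)(1+\beta z)/(1+\theta x)$ at time $s$. With $\varsigma=2\theta/(1-\theta^2)$, this gives

$$
\mathbb E\psi(X)=\varsigma(\theta-x),\qquad\mathbb E[X\psi(X)]=\varsigma\beta(x-1/\theta),\qquad\mathbb EX=\omega_s+\lambda_sx,
$$

where

$$
\omega_s=\beta\,\frac{1-\vartheta^2}{1-\theta^2}<\beta,\qquad\lambda_s=\vartheta\,\frac{1-\beta^2}{1-\theta^2}>0.
$$

Now $4I_i=1+x_{i-1}x_i+x_ix_{i+1}+x_{i-1}x_{i+1}$. In $4\,\mathbb E[I_i\psi]$, the coefficient of $x_{i-1}x_{i+1}$ is $\varsigma\theta\lambda_s^2>0$. The coefficient of $x_ix_{i\pm1}$ is $\varsigma\lambda_s(\beta-\omega_s)>0$.

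The cherry therefore has potential $\delta J^{(1)}+O(\delta^2)$. Here $J^{(1)}$ has bounded norm and consists of the pairs at distance $1$ or $2$. Each such pair $p$ has coefficient $J^{(1)}_p\le-c_2$, for a constant $c_2>0$.

Amplify $q_0$ times. With $K=M^{\otimes n}$ we have $\Psi(0,\Phi)=0$, because $P_t$ is stochastic. Lemma 2(c) then gives

$$
\Psi(J,\Phi)=KJ+O\big((\|J\|+\delta)\|J\|\big).
$$

So the potential becomes $\Lambda^{q_0}\delta J^{(1)}+O_{q_0}(\delta^2)$.

Apply $\mathsf F_{p,d_0}$ for the desired pair $p$, and write $\lambda,\lambda'$ for the slopes of this filter. Its linear part multiplies $x^p$ by $2\lambda^2$ and every other pair by at most $2\lambda\lambda'$. By Lemmas 2(c) and 3, the result is

$$
2\lambda^2\Lambda^{q_0}\delta\,\big(J^{(1)}_px^p+O(\lambda'/\lambda)\big)+O_{d_0}(\delta)+O_{q_0}(\delta^2).
$$

Choose $d_0$ large, then $q_0$ large, then $\delta$ small. Lemma 5 applies with $a_0=c_2\lambda^2\Lambda^{q_0}\delta$ and all ranges zero. ∎

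**Lemma 7.** *Let $i,j,l$ be distinct. From gadgets realizing $\{i,j\}$ and $\{j,l\}$ with signs $\sigma$ and $\sigma'$, one can build a gadget realizing $\{i,l\}$ with sign $\sigma\sigma'$. Its size is at most a constant times the sum of their sizes.*

*Proof.* Join the gadgets and apply $\mathsf F_{\{i,l\},d_1}$. With exact inputs, the ideal join has root function proportional to $(1+\sigma\alpha x_ix_j)(1+\sigma'\alpha x_jx_l)$, where $\alpha=\theta^2\tanh a_*$. The kernel of the filter sends this to

$$
1+\lambda\alpha(\sigma x_i+\sigma'x_l)(\omega+\lambda'x_j)+\lambda^2\alpha^2\sigma\sigma'x_ix_l.
$$

Multiply by the value at $-\mathbf x$ and take logarithms. The ideal potential depends on three sites and equals

$$
2\lambda^2\alpha^2(1-\omega^2)\sigma\sigma'x_ix_l+o(\lambda^2)\qquad(d_1\to\infty).
$$

By (8), Lemma 3 applies, and the actual potential differs from this by $O_{d_1}(\delta)$. Recall that $|\omega|\le\theta$. Choose $d_1$ large and then $\delta$ small. Lemma 5 applies with $a_0=\lambda^2\alpha^2(1-\theta^2)$. ∎

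**Proposition 1.** *There is $C_1=C_1(t,\delta)$ with the following property. Let $2\le N'\le n$ and $R=C_1\lceil\log_2N'\rceil$. Every nonempty $R$-separated signed matching with at most $N'$ pairs is realized by a gadget constructible in time polynomial in $n$.*

*Proof.* Lemma 6 gives negative signs at distances $1$ and $2$. Lemma 7 gives positive signs there, through a third site within distance $2$ of both. For a longer pair, split at the midpoint and use Lemma 7 recursively. The recursion has depth $O(\log n)$, so every signed pair is realized in polynomial size.

Next apply Lemma 5 to each pair with $a_0=a_*/2$ and $R_j=\min(j,R)$. After $O(R)$ restorations the pair is realized at range $R$. This costs another polynomial factor in size.

Finally, merge the gadgets two at a time in $\lceil\log_2N'\rceil$ rounds. Suppose two disjoint submatchings are realized at range $R'\le R$, and let $\mathcal M'$ be their union. Their errors are no larger in $\|\cdot\|_{\mathcal M',R'}$. By Lemma 3, their join has potential

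$$
g_{\theta^2}(a_*)\sum_{p\in\mathcal M'}\sigma_px^p+O(\delta)
$$

in this norm. Lemma 5, case (ii), with $a_0=g_{\theta^2}(a_*)/2$, realizes $\mathcal M'$ at range $R'-5s_0$. The integer $s_0$ is the same in every round, so $C_1=5s_0$ suffices. Each round multiplies the total size by a constant. ∎

### 5.4 Proof of Theorem 2

A *block* on $W$ sites is a binary tree with branches of length $t$, each leaf of which is labeled by a pair $p\subset[W]$. Place the function $\exp(a_*x^p)$ at each such leaf and run (1) with $\delta=0$. Normalize the root function to a probability law $\nu$ on $\{\pm1\}^W$.

**Lemma 8.** *There is a symmetric probability law $\Xi$ on $[-1,1]$, not concentrated at zero and depending only on $t$, with the following property. For every $Q$ there are a block and $3Q$ of its sites, called ports, whose joint law is pointwise within a factor $2$ of this mixture: draw $\mu\sim\Xi$, then draw independent signs of mean $\mu$.*

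*Proof.* For each $W\ge2$, take a block containing every pair as a label, and amplify it $h\ge1$ times. The law $\nu$ is a marginal of a zero-field ferromagnetic Ising model. By Griffiths' inequality [7], pair correlations in such a model are nondecreasing in the couplings.

Deleting the leaf couplings of all pairs other than $p$ gives

$$
\mathbb E_\nu x^p\ge\tanh\big((2g_{\theta^2})^{\circ h}(a')\big)
$$

for some $a'>0$ independent of $h$. Since $\Lambda>1$, these iterates converge to the positive fixed point of $2g_{\theta^2}$. For large $h$, all pair correlations thus exceed some $c_3>0$ that does not depend on $W$.

Changing one coordinate changes $\nu$ by a factor of at most $((1+\theta)/(1-\theta))^2$. So every pattern on $j$ sites has probability at least $c_4^j$, for a constant $c_4>0$.

For each $j$, partition the laws on $\{\pm1\}^j$ into finitely many cells of total variation diameter at most $1/j$. Color the increasing $j$-tuples of sites by the cell containing their law. For large $W$, Ramsey's theorem gives a homogeneous set of $2j$ sites. Any increasing tuple among its first $j$ sites is the initial segment of a $j$-tuple in the set. Hence any two such tuples of equal size have laws within $1/j$.

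A subsequential limit as $j\to\infty$ is an infinite sequence of signs whose law is unchanged by passing to subsequences. By the theorem of de Finetti and Ryll-Nardzewski [13, Theorem 1.1], it is a mixture of i.i.d. sequences. The mixing law $\Xi$ of the mean is symmetric, and $\int\mu^2\,d\Xi\ge c_3$. All finite patterns have positive probability in the limit, so convergence gives the factor $2$. ∎

*Proof of Theorem 2.* For a cubic graph $H$ on $N$ vertices, let

$$
\mathrm{OPT}=\max_{\sigma\in\{\pm1\}^N}\Big(-\sum_{uv\in E(H)}\sigma_u\sigma_v\Big)=2\operatorname{maxcut}(H)-\frac{3N}2.
$$

There is an absolute $\epsilon_0>0$ such that estimating OPT to within $\epsilon_0N$ is NP-hard [2].

*Construction.* Let $Q$ and $d_2$ be constants chosen below, and take the block given by Lemma 8. Put

$$
R=C_1\lceil\log_2(NW)\rceil,\qquad n=NWR,\qquad S=\{R,2R,\dots,n\}.
$$

Divide $S$ into $N$ copies of $[W]$, one for each vertex of $H$. For a pair $p\subset[W]$, let $\mathcal M_p$ consist of its $N$ copies, with positive signs. Form the matching $\mathcal M_H$, with negative signs, by matching $Q$ ports of $u$ to $Q$ ports of $v$ for each edge $uv$. Realize all these matchings by Proposition 1.

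Replace each leaf of the block, labeled $p$, by the gadget for $\mathcal M_p$. Join the result to a filtered copy of the gadget for $\mathcal M_H$. Let $Z_1$ be the likelihood when the filter is $\mathsf F_{S,d_2}$, and $Z_0$ the likelihood when it is $\mathsf F_{\emptyset,d_2}$. The two instances have the same tree, of polynomial size. Their data differ only at sites in $S$, and only outside the matching gadgets.

*Removing the other sites.* The number of matching gadgets used, and the number of branches outside them, do not depend on $N$ or $\delta$. Write $Z_\iota$ as a sum over the sequences at the endpoints of those branches. Use Lemma 1 on each branch, and write the root function of each matching gadget as a constant times $\exp(a_*\sum_p\sigma_px^p+E)$.

Delete every $\Phi_D$ and every $E_A$ whose support meets $S$. This changes $\log Z_\iota$ by at most $C_2\delta N$, where $C_2$ depends only on $t$, $d_2$ and the block. The sum now splits into a factor for $S$ and a factor for its complement. The latter, in which we include the gadgets' constants, is the same in both instances.

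The factor for $S$ is an ideal computation. It equals

$$
e^{b_\iota N}\,\mathbb E_{\nu^{\otimes N}}\prod_{p\in\mathcal M_H}(1-j_\iota x^p),\tag{11}
$$

with constants $b_\iota,j_\iota$ independent of $H$. Indeed, it involves $N$ identical blocks, $3QN/2$ identical pairs and $(W-3Q)N$ unmatched sites.

With $\lambda=\theta^{d_2}$ we have $j_1=\theta^4\tanh(2g_{\lambda^2}(a_*))$, where $\theta^4$ comes from the two branches at the root. Thus $j_1$ is of order $\lambda^2$ as $d_2\to\infty$. Lemma 4(a) with the empty set gives $j_0=o(\lambda^2)$.

*Recovering the cut.* Take $d_2$ large enough that $j_1,|j_0|\le1/2$. For $\iota=0$, the logarithm of the expectation in (11) is at most $3Q|j_0|N$ in absolute value. For $\iota=1$, by Lemma 8, the expectation is within a factor $2^N$ of

$$
\int\prod_{uv\in E(H)}(1-j_1\mu_u\mu_v)^Q\,d\Xi^{\otimes N}.
$$

Let $\mu_*>0$ be the largest point of the support of $\Xi$. For $\eta>0$ put $\Xi_\eta=\Xi([\mu_*-\eta,\mu_*])>0$. By multilinearity, $-\sum_{uv}\mu_u\mu_v\le\mu_*^2\,\mathrm{OPT}$ on the support. For an optimal $\sigma$, with probability at least $\Xi_\eta^N$ every $\mu_u$ is within $\eta$ of $\sigma_u\mu_*$. On that event the same sum is at least $\mu_*^2\,\mathrm{OPT}-3\eta N$. Using $|\log(1-z)+z|\le z^2$ for $|z|\le1/2$, we obtain

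$$
\frac1N\Big|\log\frac{Z_1}{Z_0}-(b_1-b_0)N-Qj_1\mu_*^2\,\mathrm{OPT}\Big|
\le Q\Big(3\eta j_1+\tfrac32j_1^2+3|j_0|\Big)+\log\frac2{\Xi_\eta}+2C_2\delta.
$$

Choose $\eta$ small, then $d_2$ large, then $Q$ large, which fixes the block, and finally $\delta_1$ small. For $\delta\le\delta_1$, the right side is then at most $\frac14\epsilon_0Qj_1\mu_*^2$.

Rational approximations of the fixed constants can be built into the reduction. Estimates of $\log Z_0$ and $\log Z_1$ to within $c_5N$, for a small constant $c_5>0$, thus determine OPT to within $\epsilon_0N$. Since $mn=N^{O(1)}$, there is $c>0$ with $(mn)^c\le c_5N$ for all large $N$. ∎

## 6. Conclusion

Under Assumption 1, pruning extends to weakly dependent models on trees of any size, provided $\chi$ stays bounded. For the two-state symmetric model with a common rational branch length, the resulting condition is exact unless P = NP. In particular, unless NP = RP, no extension of the SMC method of [18] to general trees can have a polynomial worst-case guarantee, even for arbitrarily weak nearest-neighbor dependence.

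The constant in Theorem 1 is small, and we do not claim that it covers fitted CpG or hypermutation rates. The location of the threshold for four letters remains open. The alignments in Theorem 2 are adversarial, so the theorem says nothing about data generated by the model. It would be useful to know whether weak dependence is tractable for such data at all branch lengths.

## Appendix A. A Cumulant Bound

Part (a) below is the spanning-tree bound on cumulants from [6], and part (b) is a standard tree count. We include proofs because we need moments with values in an algebra.

Consider an algebra of functions on a finite set, with a submultiplicative norm. Let each index $\alpha$ in a finite set have a nonempty support $A_\alpha\subset[n]$. For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_r)$, let $G$ be the intersection graph of the supports, on vertex set $[r]$. Let $\operatorname{st}(\boldsymbol\alpha)$ be its number of spanning trees.

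Suppose the *moments* $\mu(\boldsymbol\alpha)$ are symmetric, factor over the components of $G$, and satisfy $\|\mu(\boldsymbol\alpha)\|\le\prod_jz_{\alpha_j}$. Define the *cumulants* by

$$
\mu(\boldsymbol\alpha)=\sum_{\mathcal P}\prod_{V\in\mathcal P}\kappa(\boldsymbol\alpha_V),
$$

where $\mathcal P$ ranges over the partitions of $[r]$. For $\zeta>0$ put $U(z)=\max_i\sum_{\alpha:\,i\in A_\alpha}z_\alpha e^{\zeta|A_\alpha|}$.

**Lemma A.** *(a) $\|\kappa(\boldsymbol\alpha)\|\le2^{r-1}\operatorname{st}(\boldsymbol\alpha)\prod_jz_{\alpha_j}$.*

*(b) For any nonnegative families $z^{(1)},\dots,z^{(r)}$ and any site $i$,*

$$
\frac{2^{r-1}}{r!}\sum_{\boldsymbol\alpha\ni i}\operatorname{st}(\boldsymbol\alpha)\prod_jz^{(j)}_{\alpha_j}\le(8/\zeta)^{r-1}\prod_jU(z^{(j)}).
$$

*(c) If $8U(z)<\zeta$, then*

$$
1+\sum_{r\ge1}\frac1{r!}\sum_{\alpha_1,\dots,\alpha_r}\mu(\boldsymbol\alpha)=\exp\sum_{r\ge1}\frac1{r!}\sum_{\alpha_1,\dots,\alpha_r}\kappa(\boldsymbol\alpha).
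$$

*Proof.* (a) Let $\mathcal P$ now range over the partitions of $[r]$ into parts connected in $G$, and let $G/\mathcal P$ be the simple quotient graph. Only the partition into components has an edgeless quotient. Therefore

$$
\mu(\boldsymbol\alpha)=\sum_{\mathcal P}\prod_{V\in\mathcal P}\mu(\boldsymbol\alpha_V)\sum_{F\subset E(G/\mathcal P)}(-1)^{|F|}.
$$

Grouping by the components of $F$ shows that $\kappa(\boldsymbol\alpha)$ is the same expression with $F$ restricted to connected spanning edge sets. By Penrose's inequality [20], that signed sum is at most the number of spanning trees of $G/\mathcal P$ in absolute value.

A partition together with a spanning tree of its quotient can be lifted to a spanning tree of $G$ in which the edges inside parts are marked. The marked tree determines the pair. So there are at most $2^{r-1}\operatorname{st}(\boldsymbol\alpha)$ such pairs, which proves (a).

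(b) Root each spanning tree at a vertex whose support contains $i$, and sum over the indices from the leaves inward. A vertex $j$ with $d_j$ children contributes at most

$$
\max_{i'}\sum_{\alpha:\,i'\in A_\alpha}z^{(j)}_\alpha|A_\alpha|^{d_j}\le d_j!\,\zeta^{-d_j}U(z^{(j)}).
$$

There are $(r-1)!/\prod_jd_j!$ rooted trees on $[r]$ with given numbers of children. There are at most $4^{r-1}$ sequences $(d_j)$ with sum $r-1$. Multiplying these bounds gives (b).

(c) With a factor $x^r$ inserted in the terms of order $r$, this is the formal moment–cumulant identity. The left side is entire in $x$. By (a) and (b), the exponent on the right converges absolutely for $|x|\le1$. The identity therefore holds at $x=1$. ∎
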